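# GICA on a Line: A Short Proof of the Sample-Complexity Bound for Compositional Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-level verification of sampled reasoning paths is an expensive part of test-time scaling. The GICA algorithm reduces this cost by querying single steps until the top $K$ paths are certified. Its sample-complexity theorem was proved by a two-phase analysis of variance contraction. We give a short proof by a different route. The theorem's pair–step correlation assumption forces all features onto one line. On a line, GICA queries the longest available feature and stops once the sign of a single scalar is certified. This gives a stronger bound, with no second phase and no dependence on the dimension, the correlation constant or the tolerance. The original bound follows with its exact constants. A separate argument shows that the original bound also holds when correlation is assumed only along the run, which allows features of any rank.

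## 1 Introduction

In test-time scaling (TTS), a language model produces many reasoning paths and a verifier chooses among them. Scoring every step of every path is costly. The paper *GICA: The Gap-Index Compositional Arm Framework for Sample-Efficient Test-Time Scaling*, cited below as [GICA], treats the choice of steps as a linear bandit problem. Its main result, Theorem 3.8, bounds the number of verifier calls made before a top-$K$ shortlist is certified.

Beyond the standard confidence bound, the proof in [GICA] passes through eleven lemmas and corollaries (A.3–A.13). It analyzes four configurations of the selected pair, derives a time-varying contraction rate, bounds the time at which that rate acquires a floor, and then runs a second contraction argument. None of these steps is needed. The correlation assumption ranges over all matrices $A\succeq\lambda I_d$, and any two independent vectors are orthogonal in one of the corresponding inner products. The problem is therefore one-dimensional.

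The contributions of this note are as follows. (i) It proves the theorem under its original hypotheses, using the confidence ellipsoid of Abbasi-Yadkori et al. (2011) as the only outside result (Appendix A). (ii) The same proof gives a smaller bound, which stays finite at zero tolerance (Theorem 3.4). (iii) Because collinearity is restrictive, it also proves the original bound under a weaker hypothesis (Appendix B). The proof of the theorem does not use this supplement.

## 2 Related Works

The theorem is motivated by verification in TTS, and its tools come from linear bandits.

### 2.1 Test Time Scaling

Verifiers may score final answers (Cobbe et al., 2021) or intermediate steps (Lightman et al., 2023). Dughmi et al. (2026) and Xue et al. (2026) study adaptive allocation of verification effort in other models. The model, algorithm and theorem considered here are due to [GICA], whose proof is the only earlier one we know.

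### 2.2 Linear Stochastic Bandits and Top-K Selection

Soare et al. (2014) studied fixed-confidence best-arm identification in linear bandits. Fiez et al. (2019) allowed the measured vectors to differ from the ranked ones, as steps and paths do here. LinGapE (Xu et al., 2018) includes a greedy variance-reduction rule, although its sample-complexity theorem concerns a different rule. Réda et al. (2021) extended gap-index methods to top-$K$ identification.

We follow the usual pattern of the last two analyses, which compare accumulated precision with the confidence radius on a single good event. The new ingredient is the reduction to one dimension. Appendix B reuses two estimates from [GICA], which are credited and reproved there.

## 3 Methods

This section recalls the model and algorithm of [GICA] and then states the guarantee.

### 3.1 Problem Formulation: Top-$K$ Identification over Compositional Arms

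There are $M$ paths, and $1\le K<M$. Each path is a finite nonempty sequence of steps. A step $s$ has a known feature $x_s\in\mathbb R^d$ with $\|x_s\|_2\le L$. The feature $g(\pi)$ of a path is the average of its step features. Its utility is $\mu(\pi)=g(\pi)^\top\theta^\star$, where $\theta^\star$ is unknown and $\|\theta^\star\|_2\le S_0$. Querying $s_t$ in round $t$ returns $y_t=x_{s_t}^\top\theta^\star+\eta_t$.

Write $g(\pi,\pi')=g(\pi)-g(\pi')$ and $\Delta(\pi,\pi')=\mu(\pi)-\mu(\pi')$. Let $P^\star$ be the set of $K$ paths of highest utility, and put
$$
\Delta_{\min}=\min_{\pi\ne\pi'}|\Delta(\pi,\pi')|,\qquad
\Delta_{\mathcal C}=\min_{\pi\in P^\star,\ \pi'\notin P^\star}\Delta(\pi,\pi').
$$
Fix a regularizer $\lambda>0$, a tolerance $\epsilon$ and a risk $\delta\in(0,1)$. We write $\langle a,b\rangle_B=a^\top Bb$ and $\|a\|_B^2=\langle a,a\rangle_B$. The following are Assumptions 3.1, 3.2 and 3.5 of [GICA].

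**Assumption 3.1** (Conditionally sub-Gaussian noise). Given $s_t$ and the earlier queries and observations, $\eta_t$ has mean zero and is $R$-sub-Gaussian.

**Assumption 3.2** (Pair–step correlation). For some $\rho^\dagger\in(0,1]$, the inequality
$$
\langle g(\pi,\pi'),x_s\rangle_{A^{-1}}^2\ \ge\ \rho^\dagger\,\|g(\pi,\pi')\|_{A^{-1}}^2\,\|x_s\|_{A^{-1}}^2 \tag{1}
$$
holds for all distinct paths $\pi,\pi'$, all steps $s$, and all positive-definite $A\succeq\lambda I_d$.

**Assumption 3.3** (Boundary separability). $0\le\epsilon<\Delta_{\mathcal C}$ and $\Delta_{\min}>0$.

### 3.2 The GICA Algorithm

Ties in the rules below may be broken arbitrarily.

#### 3.2.1 Confidence Sets and Updating Rule

After $t$ queries, set
$$
V_t=\lambda I_d+\sum_{i\le t}x_{s_i}x_{s_i}^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{i\le t}y_ix_{s_i},\qquad
\beta_t=R\sqrt{\gamma_t+D_0}+\sqrt\lambda\,S_0,
$$
where $\gamma_t=\log\det(V_t/\lambda)$ and $D_0=2\log(1/\delta)$. The confidence event is
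$$
\mathcal E_\delta=\{\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t\text{ for all }t\ge0\}.
$$
A pair with $h=g(\pi,\pi')$ has estimated gap $\widehat\Delta_t(\pi,\pi')=h^\top\widehat\theta_t$ and width $W_t(\pi,\pi')=\beta_t\|h\|_{V_t^{-1}}$. The shortlist $P_t$ consists of $K$ paths with the largest values of $g(\pi)^\top\widehat\theta_t$.

#### 3.2.2 Boundary Selection and Step Query Rules

Round $t\ge1$ selects a pair $\pi\in P_{t-1}$, $\pi'\notin P_{t-1}$ that minimizes the gap index $\widehat\Delta_{t-1}(\pi,\pi')^2/\|g(\pi,\pi')\|^2_{V_{t-1}^{-1}}$. Among the steps of these two paths, it queries a step $s_t$ that maximizes
$$
\frac{\langle g(\pi,\pi'),x_s\rangle^2_{V_{t-1}^{-1}}}{1+\|x_s\|^2_{V_{t-1}^{-1}}}. \tag{2}
$$

#### 3.2.3 Stopping Rule

For a set $P$ of $K$ paths, let
$$
\Gamma_t(P)=\min_{\pi\in P,\ \pi'\notin P}\big(\widehat\Delta_t(\pi,\pi')-W_t(\pi,\pi')\big).
$$
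The stopping time $\tau_\delta$ is the first $t$ at which the tested shortlist $P$ satisfies $\Gamma_t(P)\ge-\epsilon$. The pseudocode in [GICA] tests $P_{t-1}$ for $t\ge1$, whereas the analysis there tests $P_t$ for $t\ge0$. Theorem 3.4 holds under both conventions.

### 3.3 Sample Complexity Analysis

The bound in [GICA] uses the quantities
$$
\bar\beta_t^2=2R^2\big(d\log(1+tL^2/\lambda)+D_0\big)+2\lambda S_0^2,\qquad
c_1=\frac{L^2}{(\lambda+L^2)\log(1+L^2/\lambda)},
$$
$$
C_0=\frac{4L}{\sqrt\lambda}(R+\sqrt\lambda S_0)\sqrt{\frac{2}{e\rho^\dagger c_1}}\;e^{\rho^\dagger c_1D_0/4},\qquad \log_+z=\max\{\log z,0\}.
$$
Part (ii) below is Theorem 3.8 of [GICA], and part (i) strengthens it.

**Theorem 3.4** (Sample complexity of GICA). *Under Assumptions 3.1–3.3, $\mathbb P(\mathcal E_\delta)\ge1-\delta$, and the following hold on $\mathcal E_\delta$.*

*(i) The stopping time is finite, and*
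$$
\tau_\delta\le1+\left\lceil\frac{16\,\beta_{\tau_\delta}^2}{\Delta_{\min}^2}\right\rceil. \tag{3}
$$

*(ii) Consequently,*
$$
\begin{aligned}
\tau_\delta\le1&+\left\lceil\frac{16(\lambda+L^2)^2\log(1+L^2/\lambda)\,\bar\beta_{\tau_\delta}^2}{\rho^\dagger\lambda L^2\Delta_{\min}^2}\max\Big\{1,4\log_+\frac{2C_0}{\Delta_{\mathcal C}}\Big\}\right\rceil\\
&+\left\lceil\frac{64(\lambda+L^2)\bar\beta_{\tau_\delta}^2}{\rho^\dagger\lambda\Delta_{\mathcal C}^2}\log\frac{4L^2\bar\beta_{\tau_\delta}^2}{\lambda\epsilon^2}\right\rceil,
\end{aligned}\tag{4}
$$
*where the last term is $+\infty$ if $\epsilon=0$. With $R,\lambda,S_0$ treated as constants, as in [GICA],*
$$
\tau_\delta=\widetilde O\Big(\frac{d(\lambda+L^2)}{\rho^\dagger\lambda}\Big(\frac{\lambda+L^2}{L^2\Delta_{\min}^2}+\frac1{\Delta_{\mathcal C}^2}\Big)\Big).
$$

*Proof sketch.* Appendix A contains the complete argument. All features lie on one line, so only the component $\vartheta$ of $\theta^\star$ along that line matters. Rule (2) picks the longest feature on the selected pair, and its length is at least $\Delta_{\min}/(2|\vartheta|)$. After $16\beta^2/\Delta_{\min}^2$ queries, the confidence interval for $\vartheta$ excludes zero, which certifies the whole ranking. $\square$

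The proof also identifies the scope of the theorem. Assumption 3.2 holds with $\rho^\dagger=1$ for collinear features. Given $\Delta_{\min}>0$, it fails whenever two step features are independent. It therefore excludes the Gaussian instances in $\mathbb R^8$ simulated in [GICA]. Appendix B gives guarantees that allow such features.

## 4 Conclusion

Under its stated hypotheses, the sample-complexity theorem for GICA amounts to certifying the sign of one number. This yields a short proof and the sharper bound (3). We do not know whether a bound of order $\beta_{\tau_\delta}^2/(\rho^\dagger\Delta_{\min}^2)$, with no further logarithm, holds under the weaker hypothesis of Appendix B.

## References

- [GICA] Anonymous. *GICA: The Gap-Index Compositional Arm Framework for Sample-Efficient Test-Time Scaling.* Manuscript.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
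- K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.
- S. Dughmi, M. Haghifam and Y. H. Kalayci. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. arXiv:1906.08399, 2019.
- H. Lightman et al. Let's verify step by step. arXiv:2305.20050, 2023.
- C. Réda, E. Kaufmann and A. Delahaye-Duriez. Top-$m$ identification for linear bandits. AISTATS, 2021.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
- L. Xu, J. Honda and M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. AISTATS, 2018.
- B. Xue, J. Cheng, S.-H. Lyu, Y. Wan and S. Qiu. Test-time scaling via budgeted multi-attribute verification. arXiv:2609.34322, 2026.

# A Theoretical Analysis

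This appendix proves Theorem 3.4 without using any lemma of [GICA].

## A.1 Notation and Preliminaries

Write $\tau=\tau_\delta$. Let the sampling rule continue after stopping, so that all quantities are defined for every $t$.

We use Theorem 2 of Abbasi-Yadkori et al. (2011), which states the following. Suppose the features are predictable with respect to a filtration, the noise is adapted and conditionally $R$-sub-Gaussian, and $\|\theta^\star\|_2\le S_0$. Then, with probability at least $1-\delta$, the ridge estimator satisfies $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t$ for all $t\ge0$.

Applied to the filtration $\sigma(s_1,y_1,\dots,s_t,y_t,s_{t+1})$, this gives $\mathbb P(\mathcal E_\delta)\ge1-\delta$. We work on $\mathcal E_\delta$ and record three immediate facts.

(a) By Cauchy–Schwarz, $|z^\top(\widehat\theta_t-\theta^\star)|\le\beta_t\|z\|_{V_t^{-1}}$ for every $z\in\mathbb R^d$.

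(b) Since $V_{t-1}\preceq V_t\preceq(\lambda+tL^2)I_d$, the radius $\beta_t$ is nondecreasing and $\beta_t^2\le\bar\beta_t^2=O(\log t)$.

(c) If $\Gamma_t(P^\star)>0$, then $P_t=P^\star$, because every path in $P^\star$ has a strictly larger estimate than every path outside it.

## A.2 Proof of Theorem 3.4: Sample Complexity of GICA

*Proof of (i).*

**Step 1: the features are collinear.** Fix two distinct paths and let $h=g(\pi,\pi')$. This vector is nonzero because $\Delta_{\min}>0$. Suppose some $x_s$ is not a multiple of $h$. Choose an invertible matrix $B$ whose first two columns are $h$ and $x_s$. Put $A=\kappa BB^\top$, with $\kappa$ large enough that $A\succeq\lambda I_d$. Since $B^{-1}h$ and $B^{-1}x_s$ are distinct standard basis vectors,
$$
\langle h,x_s\rangle_{A^{-1}}=\kappa^{-1}(B^{-1}h)^\top(B^{-1}x_s)=0.
$$
This contradicts (1).

Hence $x_s=a_sw$ for one unit vector $w$ and scalars $a_s$. The utilities are not all zero, so we may choose the sign of $w$ to make $\vartheta:=w^\top\theta^\star>0$. Put
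$$
\widehat\vartheta_t=w^\top\widehat\theta_t,\qquad v_t=\lambda+\sum_{i\le t}a_{s_i}^2.
$$
Then $V_tw=v_tw$, and (a) gives $|\widehat\vartheta_t-\vartheta|\le\beta_t/\sqrt{v_t}$.

**Step 2: precision grows linearly.** Write the feature difference of the pair selected in round $t$ as $bw$, where $b\ne0$. The score (2) equals
$$
\frac{b^2}{v_{t-1}}\cdot\frac{a_s^2}{v_{t-1}+a_s^2},
$$
which is strictly increasing in $|a_s|$. So $s_t$ maximizes $|a_s|$ over the two paths. Their utilities are averages of the numbers $a_s\vartheta$, so each has absolute value at most $|a_{s_t}|\vartheta$. Thus $\Delta_{\min}\le2|a_{s_t}|\vartheta$. Squaring, summing over rounds and using $\lambda>0$, we get
$$
\vartheta^2v_t>t\,\Delta_{\min}^2/4. \tag{5}
$$

**Step 3: certifying the sign ends the run.** Suppose $t\ge16\beta_t^2/\Delta_{\min}^2$. By (5), $\vartheta>2\beta_t/\sqrt{v_t}$, and hence $\widehat\vartheta_t>\beta_t/\sqrt{v_t}$. For $\pi\in P^\star$ and $\pi'\notin P^\star$ we have $g(\pi,\pi')=bw$ with $b>0$, so
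$$
\widehat\Delta_t(\pi,\pi')-W_t(\pi,\pi')=b\big(\widehat\vartheta_t-\beta_t/\sqrt{v_t}\big)>0.
$$
Therefore $\Gamma_t(P^\star)>0$, and $P_t=P^\star$ by (c).

Now take any integer $0\le n\le\tau$ and let $N=\lceil16\beta_n^2/\Delta_{\min}^2\rceil$. If $n>N+1$, then by (b) the preceding paragraph applies at both $t=N$ and $t=N+1$. So $P_N=P_{N+1}=P^\star$ and $\Gamma_{N+1}(P^\star)>0$. Under either stopping convention, $\tau\le N+1<n$, a contradiction. Hence
$$
n\le1+\lceil16\beta_n^2/\Delta_{\min}^2\rceil .
$$
The right side is $O(\log n)$, so $\tau$ is finite. Taking $n=\tau$ proves (3). $\square$

*Proof of (ii).* The inequality $\log(1+z)\ge z/(1+z)$ gives
$$
\frac{(\lambda+L^2)^2\log(1+L^2/\lambda)}{\rho^\dagger\lambda L^2}\ge\frac{\lambda+L^2}{\rho^\dagger\lambda}\ge1.
$$
Since $\beta_\tau\le\bar\beta_\tau$, the first ceiling in (4) is at least the ceiling in (3). The second ceiling is nonnegative because $\epsilon<\Delta_{\mathcal C}\le2LS_0\le2L\bar\beta_\tau/\sqrt\lambda$. This proves (4).

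Finally, Step 1 gives $\gamma_\tau=\log(v_\tau/\lambda)\le\log(1+\tau L^2/\lambda)$. So (3) says that $\tau=\widetilde O(\Delta_{\min}^{-2})$. This implies the stated order form, because $d(\lambda+L^2)^2/(\rho^\dagger\lambda L^2)\ge1$. $\square$

*Remark A.1* (An explicit bound). The stopping time can be removed from the right side of (3). Let $q=64R^2/\Delta_{\min}^2$. Then (3) and the bound on $\gamma_\tau$ give
$$
2\tau\le4+\frac{64(\lambda S_0^2+R^2D_0)}{\Delta_{\min}^2}+q\log(1+\tau L^2/\lambda).
$$
The last term is at most $q\log(1+qL^2/\lambda)+\tau$. This is trivial for $q=0$, and otherwise follows from $1+\tau L^2/\lambda\le(1+qL^2/\lambda)(1+\tau/q)$. Therefore
$$
\tau\le4+\frac{64}{\Delta_{\min}^2}\left[\lambda S_0^2+2R^2\log\frac1\delta+R^2\log\Big(1+\frac{64R^2L^2}{\lambda\Delta_{\min}^2}\Big)\right].
$$

# B Extended Analysis: Correlation Only Along the Run

The proof in [GICA] applies (1) only at the design matrices $V_t$. That weaker hypothesis does not force collinearity, and this appendix shows that the second phase is unnecessary under it too. The estimates (6) and (7) are essentially those of Lemmas A.7 and A.10 in [GICA], and we prove them again. The added observation is that they already force the algorithm to stop. Summing log-determinant increments is the standard elliptical potential argument (Abbasi-Yadkori et al., 2011).

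**Proposition B.1** (Features of any rank). *Suppose Assumptions 3.1 and 3.3 hold, and the stopping rule tests $P_t$, as in the analysis of [GICA]. The following hold on $\mathcal E_\delta$.*

*(i) With no correlation assumption, $\tau$ is finite and every integer $0\le n\le\tau$ satisfies*
$$
n\le\frac{16(\lambda+L^2)\beta_n^2}{\lambda\Delta_{\min}^2}\,\gamma_n .
$$

*(ii) If (1) holds for $A=V_t$ whenever $t<\tau$, then (4) holds even with its last term deleted.*

*Proof.* Put $u_t=\|x_{s_t}\|^2_{V_{t-1}^{-1}}\le L^2/\lambda$. The rank-one determinant identity gives $\gamma_t-\gamma_{t-1}=\log(1+u_t)$.

*Part (i).* Fix $1\le t\le n\le\tau$, and take norms and inner products with respect to $V_{t-1}^{-1}$. The test failed at time $t-1$, so some pair across $P_{t-1}$ has $0\le\widehat\Delta_{t-1}\le W_{t-1}$. The selected pair minimizes the gap index, so it satisfies the same inequalities. By (a), its feature difference $h$ obeys $\Delta_{\min}\le2\beta_n\|h\|$.

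Since $h$ is a difference of two averages, some step on this pair has $|\langle h,x_s\rangle|\ge\|h\|^2/2$. Cauchy–Schwarz and rule (2) now give
$$
\|h\|^2\frac{u_t}{1+u_t}\ge\frac{\langle h,x_{s_t}\rangle^2}{1+u_t}\ge\frac{\|h\|^4}{4(1+L^2/\lambda)}.
$$
It follows that
$$
\gamma_t-\gamma_{t-1}\ge\frac{u_t}{1+u_t}\ge\frac{\lambda\Delta_{\min}^2}{16(\lambda+L^2)\beta_n^2}. \tag{6}
$$
Summing over $t\le n$ proves the inequality. Since $\beta_n^2\gamma_n=O(\log^2n)$, the stopping time is finite.

*Part (ii).* We may assume $\tau\ge1$. Let $n=\tau-1$ and $c=\rho^\dagger c_1\le1$. Concavity gives $1-e^{-z}\ge c_1z$ on $[0,\log(1+L^2/\lambda)]$, so $u_t/(1+u_t)\ge c_1(\gamma_t-\gamma_{t-1})$. For any pair difference $h$ and $1\le t\le n$, the Sherman–Morrison formula and (1) yield
$$
\|h\|^2_{V_t^{-1}}\le\Big(1-\frac{\rho^\dagger u_t}{1+u_t}\Big)\|h\|^2_{V_{t-1}^{-1}}\le e^{-c(\gamma_t-\gamma_{t-1})}\|h\|^2_{V_{t-1}^{-1}}. \tag{7}
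$$

The run has not stopped at time $n$, so (c) implies $\Gamma_n(P^\star)\le0$. Some pair across $P^\star$ therefore has $\widehat\Delta_n\le W_n$. Apply (a) to this pair and iterate (7), starting from $\|h\|_{V_0^{-1}}\le2L/\sqrt\lambda$. This gives
$$
\Delta_{\mathcal C}\le2W_n\le\frac{4L}{\sqrt\lambda}\,\beta_n\,e^{-c\gamma_n/2}.
$$
If $c\gamma_n>1$, then $D:=\gamma_n+D_0>1$. Using $z\le e^{z-1}$ at $z=cD/2$,
$$
\beta_n\le(R+\sqrt\lambda S_0)\sqrt D\le(R+\sqrt\lambda S_0)\sqrt{\frac2{ec}}\;e^{cD/4},
$$
and so $\Delta_{\mathcal C}\le C_0e^{-c\gamma_n/4}$. In every case, then,
$$
\gamma_n\le\frac1{\rho^\dagger c_1}\max\Big\{1,4\log_+\frac{C_0}{\Delta_{\mathcal C}}\Big\}.
$$
Substituting this into (i), with $\beta_n\le\bar\beta_\tau$, bounds $\tau-1$ by the first ceiling in (4). $\square$
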